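# THE LIMIT SETS OF GENERIC CONTINUOUS DESCENT METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous, coercive, convex function which attains its minimum on a Banach space. The values of $f$ are known to tend to this minimum along most descent trajectories. We determine what the trajectories themselves do, for a generic initial point and a generic element of the completion of the space of locally Lipschitz descent fields under uniform convergence on bounded sets. If some minimizing sequence has no convergent subsequence, then the generic trajectory has no cluster point. Otherwise its time averages converge to a minimizer, and its limit set is a point, a periodic orbit or a universal solenoid, according as the set of minimizers has dimension at most one, two, or at least three. We deduce a necessary and sufficient condition for generic norm convergence to a minimizer.

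*Key words and phrases.* Convex function, descent method, generic property, limit set, solenoid, well-posed problem.

## 1. Introduction

A continuous descent method for a convex function $f$ is a differential equation $x'=Vx$ along whose solutions $f$ does not increase. Reich and Zaslavski [13, 14] showed that for most descent fields $V$, in the sense of Baire category, the values of $f$ tend to its infimum. Aizicovici, Reich and Zaslavski [2] proved generic convergence of continuous methods when the minimization problem is well-posed. In that situation, convergence of the values forces convergence of the trajectory. In [3] they removed the assumptions of well-posedness and uniqueness, and obtained convergence of the values for a generic pair of an initial point and a field. In [4], under further assumptions on $f$, they found an open dense set of fields with strongly convergent trajectories.

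This leaves the basic question unanswered: for which convex functions does a typical descent method converge to a minimizer? For the gradient flow in Hilbert space, weak convergence is a theorem of Bruck [8], and an example of Baillon [6] shows that strong convergence can fail. Finite-dimensional counterexamples for several other methods are given in [7]. All these counterexamples use specially constructed functions. Here we answer the question for every function in the class considered in [3], and we identify the generic limit set in all cases.

Let $(X,\|\cdot\|)$ be a real Banach space and let $f:X\to\mathbb R$ be convex and continuous. We assume throughout that

(H1) $f(x)\to\infty$ as $\|x\|\to\infty$;

(H2) the set $S$ of minimizers of $f$ is nonempty.

We write $\dim S$ for the dimension, possibly infinite, of the affine hull of $S$. The answer depends on $\dim S$ and on the following condition, known as well-posedness in the generalized sense [10]:

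(K) every sequence $(u_n)$ with $f(u_n)\to\min f$ has a norm convergent subsequence.

This condition always holds if $\dim X<\infty$.

We denote closed balls by $B(x,r)$ and the distance from $x$ to a set $A$ by $d(x,A)$. We put $\|V\|_\infty=\sup_{x\in X}\|Vx\|$ and
$$f^0(x,u)=\lim_{t\to0^+}[f(x+tu)-f(x)]/t .$$
A *descent field* is a mapping $V$ such that
$$f^0(x,Vx)\le0\tag{1.1}$$
on its domain. Let $\mathcal A_c$ be the set of continuous descent fields $V:X\to X$ which are bounded on bounded sets. Let $\mathcal A$ consist of its locally Lipschitz elements.

Following [3], we call the topology of uniform convergence on bounded sets the *weak topology*. With the corresponding uniformity, $\mathcal A_c$ is metrizable and complete. Hence the closure $\bar{\mathcal A}$ of $\mathcal A$ in $\mathcal A_c$ is the completion of $\mathcal A$. It equals $\mathcal A_c$ if $X$ is reflexive or (K) holds (Proposition 3.1). Convergence $V_j\to V$ in the *strong topology* of $\mathcal A$ requires, in addition, that the Lipschitz constant of $V_j-V$ on each ball tend to zero. This topology is completely metrizable [3]. Spaces of fields carry the weak topology unless we say otherwise, and $X$ carries the norm topology.

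A *trajectory* of a pair $(z,V)$ is a mapping $x\in C^1([0,\infty);X)$ such that
$$x(0)=z,\qquad x'(t)=Vx(t),\quad t\ge0.\tag{1.2}$$
Its *limit set* $\omega(x)$ is the set of norm cluster points of $x(t)$ as $t\to\infty$.

Some of our tools come from the generic theory of systems with no descent constraint. The argument for generic existence is due to Lasota and Yorke [11]. Generic flows in Banach spaces were studied by De Blasi and Myjak [9], and the use of noncompactness to let a trajectory escape is in the spirit of their work. Nested tubes and trapping regions produce solenoids for generic Hamiltonian systems [12] and adding machines for generic homeomorphisms [5]. Time averages of generic continuous maps are treated in [1]. The difficulty here is that every perturbation must preserve (1.1), for an arbitrary $f$ on an arbitrary Banach space. In particular, a trajectory must sometimes be kept away from a unique minimizer, stably under perturbations, by a field along which $f$ never increases.

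The results are stated in Section 2. Sections 3 and 4 contain the perturbation tools. Sections 5 and 6 treat the cases where (K) fails and holds, and Section 7 completes the proofs.

## 2. The main results

The *universal solenoid* is the compact connected group $\Sigma=\varprojlim\mathbb R/k\mathbb Z$, where the natural numbers $k$ are ordered by divisibility. The natural homomorphism $\iota:\mathbb R\to\Sigma$ has dense range. It defines the minimal *translation flow* $(t,\vartheta)\mapsto\vartheta+\iota(t)$.

**Theorem 2.1.** *Assume (H1) and (H2). There is an everywhere dense $G_\delta$ set $\mathcal F\subset X\times\bar{\mathcal A}$ such that each $(z,V)\in\mathcal F$ has a unique trajectory $x$, this trajectory satisfies $f(x(t))\to\min f$, and the following assertions hold.*

*(a) If (K) holds and $\dim S\le1$, then $x(t)$ converges in norm to a point of $S$.*

*(b) If (K) holds and $\dim S=2$, then $\omega(x)$ is a nonconstant periodic orbit of $V$.*

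*(c) If (K) holds and $3\le\dim S\le\infty$, then $\omega(x)$ is homeomorphic to $\Sigma$, and $V$ generates on it a time change of the translation flow.*

*(d) If (K) fails, then $\omega(x)=\emptyset$.*

*Moreover, if (K) holds, then $t^{-1}\int_0^tx(s)\,ds$ converges in norm to a point of $S$ as $t\to\infty$.*

The second theorem concerns the space $\mathcal A$ itself, with the notion of genericity used in [3].

**Theorem 2.2.** *Assume (H1) and (H2). The following assertions are equivalent.*

*(i) Condition (K) holds and $S$ is a point or a line segment.*

*(ii) There is a countable intersection $\mathcal F_0$ of weakly open, strongly dense subsets of $\mathcal A$ such that, for every $V\in\mathcal F_0$ and every $z\in X$, the trajectory of $(z,V)$ converges in norm to a point of $S$.*

*(iii) The set of pairs in $X\times\mathcal A$ whose trajectory converges in norm to a point of $S$ is somewhere dense in the weak topology.*

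Thus, when (i) fails, convergence to a minimizer is not even a dense property in either topology.

The weak topology cannot be replaced by the strong one in Theorem 2.1. Indeed, fix $\bar x\in S$ and a sublevel set of $f$. If $W$ is strongly close to the field $x\mapsto\bar x-x$, then its trajectories in this sublevel set approach one another exponentially. They therefore converge to a common point of $S$.

Assertion (d) shows that the phenomenon found by Baillon is typical for every ill-posed problem with a unique solution in a reflexive space.

**Corollary 2.1.** *Assume (H1), let $X$ be reflexive, let $S=\{\bar x\}$, and suppose that (K) fails. Then the trajectory of a generic pair in $X\times\mathcal A_c$ converges weakly to $\bar x$ and has no norm cluster point.*

This follows from Theorem 2.1 and Proposition 3.1, since all minimizing sequences converge weakly to $\bar x$. It applies, for instance, to
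$$f(x)=\sum_k2^{-k}x_k^2+\max\{\|x\|^2-1,0\}^2$$
on $\ell^2$. By [8], all gradient trajectories of this even function converge strongly.

## 3. Auxiliary results

From now on we normalize $f$ so that $0\in S$ and $f(0)=0$. The function $f^0(u,\cdot)$ is sublinear, and
$$f^0(u,p-u)\le f(p)-f(u).\tag{3.1}$$
Since $f$ is locally Lipschitz, the right derivative of $f\circ x$ along a $C^1$ curve is $f^0(x,x')$. Hence $f$ does not increase along solutions of a descent field. Such solutions are bounded and cannot leave $S$. For $V\in\mathcal A$, each $z$ therefore has a unique trajectory $t\mapsto\Phi_t(z)$. The maps $\Phi_t$ are continuous. They are also open, as one sees by solving the equation backwards.

We shall use two standard constructions.

*Gluing.* Let $W_i$ be locally Lipschitz descent fields on open sets $O_i$. A locally finite, locally Lipschitz partition of unity gives a locally Lipschitz field $W$ on $\bigcup O_i$ with
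$$Wu\in\operatorname{conv}\{W_iu:\ u\in O_i\}.$$
By sublinearity, $W$ is a descent field.

*Radius functions.* Suppose that certain subsets of $X$ are called good, that subsets of good sets are good, and that every point has a good neighborhood. Then there is a $1$-Lipschitz function $R:X\to(0,1]$ such that each ball $B(u,R(u))$ is good. One takes half the supremum of the radii $r\le1$ of good balls centered at $u$.

**Proposition 3.1.** *If every minimizing sequence has a weakly convergent subsequence, then $\bar{\mathcal A}=\mathcal A_c$.*

*Proof.* Let $V\in\mathcal A_c$. By gluing, it suffices to approximate $V$ within a given $\epsilon$ on some neighborhood of each point $u$.

If $u\notin S$ and $\gamma>0$, then $v=Vu-\gamma u$ satisfies $f^0(u,v)<0$. By upper semicontinuity of $f^0(\cdot,v)$, the constant field $v$ is a descent field near $u$. If $u\in S$ and $Vu$ lies in the closure of the cone $\{\lambda(c-u):\lambda\ge0,\ c\in S\}$, we use a field $\xi\mapsto\lambda(c-\xi)$.

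Suppose that $u\in S$ and that $Vu$ lies outside this closure. Choose $\phi\in X^*$ with $\phi(Vu)=3$ and $\phi\le\phi(u)$ on $S$. Gluing on $X\setminus S$ gives a locally Lipschitz descent field $W$ and numbers $r,M>0$ such that $\phi(W\xi)\ge1$ and $\|W\xi\|\le M$ on $B(u,2r)\setminus S$. For large $n$, the solution starting at $u+Vu/n$ exists on $[0,r/M]$, because $\phi$ increases along it and keeps it away from $S$. Its endpoint $u_n$ satisfies
$$f(u_n)\le f(u+Vu/n)\to0,\qquad\phi(u_n)\ge\phi(u)+r/M.$$
A weak cluster point of $(u_n)$ belongs to $S$, which contradicts the choice of $\phi$. ∎

For $V\in\mathcal A$ and $\gamma>0$, put $V_\gamma u=Vu-\gamma u$, as in [2, 3]. Then $V_\gamma\in\mathcal A$, and $V_\gamma\to V$ strongly as $\gamma\to0$.

**Lemma 3.1.** *There are open sets $\mathcal V_n\subset\bar{\mathcal A}$, each containing all the fields $V_\gamma$, such that $f(x(t))\to0$ along every trajectory of every field in $\mathcal V=\bigcap_n\mathcal V_n$.*

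*Proof.* Choose $r>0$ with $f\le1/n$ on $B(0,r)$. Suppose that $\|Wu-V_\gamma u\|\le\gamma r$ on the bounded set $\{f\le n\}$. On this set we have $Wu=Vu+\gamma(p-u)$, where $p=p(u)\in B(0,r)$. By (3.1),
$$f^0(u,Wu)\le\gamma(1/n-f(u)).$$
Hence $\lim f(x(t))\le1/n$ for each trajectory of $W$ with $f(x(0))\le n$. Let $\mathcal V_n$ be the interior of the set of fields with this last property. ∎

Call $(z,V)\in X\times\bar{\mathcal A}$ *stable* if it has a trajectory $x$ with the following property: for all $T,\epsilon>0$, every trajectory of every pair in some neighborhood of $(z,V)$ is within $\epsilon$ of $x$ on $[0,T]$. A stable pair has only one trajectory.

**Lemma 3.2.** *All pairs in $X\times\mathcal A$ are stable. The set $\mathcal R$ of stable pairs $(z,V)$ with $V\in\mathcal V$ is residual in $X\times\bar{\mathcal A}$.*

*Proof.* A field in $\mathcal A$ is Lipschitz on a neighborhood of the compact set $x([0,T])$. The first assertion thus follows from Gronwall's inequality (cf. [3, Lemma 4.5]).

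Let $\mathcal S_n$ be the union of all open sets of pairs on which any two trajectories differ by at most $1/n$ on $[0,n]$. This set is open and contains $X\times\mathcal A$. Let $(z,V)\in\bigcap_n\mathcal S_n$, and let $V_j\in\mathcal A$ tend to $V$. The trajectories of $(z,V_j)$ converge locally uniformly. Passing to the limit in the integral form of (1.2), we obtain a trajectory of $(z,V)$. The pair is stable by the definition of $\mathcal S_n$. It remains to apply Lemma 3.1. ∎

For a locally Lipschitz function $g$, set
$$D^+g(u;w)=\limsup_{t\to0^+}[g(u+tw)-g(u)]/t.$$
A locally Lipschitz function $g:X\to[0,\infty)$ is a *trap* for $W\in\mathcal A$, with *margin* $\mu>0$, if $\{g\le2\}$ is bounded and
$$D^+g(u;w)<0\quad\text{whenever }1\le g(u)\le2\text{ and }\|w-Wu\|\le\mu.\tag{3.2}$$
Let $a\in[1,2]$. If a field differs from $W$ by at most $\mu$ on $\{g\le a\}$, then its solutions cannot leave this set.

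The next lemma steers a given trajectory into a trap.

**Lemma 3.3.** *Let $g$ be a trap for $W\in\mathcal A$ with margin $\mu$. Suppose that the trajectory of $(z,V)\in X\times\mathcal A$ meets $\{g<2\}$. Then there are $a\in(1,2)$ and $W_1\in\mathcal A$ such that $W_1u\in[Vu,Wu]$ for all $u$, $W_1=W$ on $\{g\le a\}$, and the trajectory of $(z,W_1)$ meets $\{g<a\}$.*

*Consequently, every trajectory $\xi$ of every pair sufficiently near $(z,W_1)$ satisfies*
$$g(\xi(t))\le2,\qquad\|\xi'(t)-W\xi(t)\|\le\mu\quad\text{for all large }t.\tag{3.3}$$

*Proof.* If $g(z)\le2$, take $W_1=W$. Otherwise let $x$ be the trajectory of $(z,V)$, and let $T>0$ be the first time at which $g(x(T))=2$. Put $q=x(T)$ and $K=x([0,T])$.

We have $Vq\ne0$ by uniqueness, and $Wq\ne0$ by (3.2). Since $g\ge2$ on $K$, we also have $D^+g(q;-Vq)\ge0$. Thus $-Vq$ is not a positive multiple of $Wq$, and so $0\notin[Vq,Wq]$.

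Hence there are $\phi\in X^*$ of norm one and $c,\rho,M>0$ such that, on $B(q,\rho)$, both fields are Lipschitz and bounded by $M$, and $\phi(Vu),\phi(Wu)\ge c$. After decreasing $\rho$, we also have $\phi\le\phi(q)$ on $K\cap B(q,\rho)$.

Put $t_0=\rho/(2M)$ and let $w$ be the trajectory of $(q,W)$. By (3.2), there is $a\in(1,2)$ with $g(w(t_0))<a$. For $0<\delta<\min\{\rho/2,ct_0\}$, set
$$\chi=\max\{0,1-d(\cdot,K)/\delta\},\qquad W_1=\chi V+(1-\chi)W.$$
The trajectory $x_1$ of $(z,W_1)$ agrees with $x$ on $[0,T]$. For $0\le t\le t_0$,
$$x_1(T+t)\in B(q,\rho/2),\qquad\phi(x_1(T+t)-q)\ge ct.$$
Therefore $\chi(x_1(T+t))=0$ for $\delta/c\le t\le t_0$. By Gronwall's inequality, $x_1(T+t_0)\to w(t_0)$ as $\delta\to0$. For small $\delta$ we thus have $g(x_1(T+t_0))<a$. Since $K$ is compact, we also have $\chi=0$ on $\{g\le a\}$ for small $\delta$.

The last assertion follows from the stability of $(z,W_1)$ and the observation after (3.2). ∎

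## 4. Trapping a trajectory near a curve

Let $J$ be either $[0,\infty)$ or a circle $\mathbb R/P\mathbb Z$. An *$\epsilon$-curve* of $V\in\mathcal A$ is a $C^1$ mapping $y:J\to S$ such that
$$\inf_J\|y'\|>0,\qquad\|y'(s)-Vy(s)\|\le\epsilon,\quad s\in J.$$
It is *closed* if $J$ is a circle. It is *simple* if it is injective and, when $J=[0,\infty)$, has no cluster point as $s\to\infty$. A simple curve is a homeomorphism onto a closed subset of $X$.

We make such a curve attracting by the pursuit rule familiar from path tracking: aim at a point slightly ahead on the curve. This point is a minimizer, so (1.1) holds automatically.

**Lemma 4.1.** *Let $y$ be a simple $\epsilon$-curve of $V\in\mathcal A$, let $\Gamma=y(J)$, and let $\delta>0$. There are $W\in\mathcal A$ with $\|W-V\|_\infty\le2\epsilon$ and a trap $g$ for $W$, with some margin $\mu$, such that $g=0$ on $\Gamma$ and every $C^1$ curve $\xi$ satisfying (3.3) has the following properties.*

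*(i) For each large $t$ there is $s\in J$ with $\|\xi(t)-y(s)\|+\|\xi'(t)-y'(s)\|\le\delta$.*

*(ii) If $J=[0,\infty)$, then $\xi(t)$ has no cluster point as $t\to\infty$.*

*Proof.* Choose $\sigma>0$ and $M$ with $\sigma\le\|y'\|\le M-1$. Put
$$\kappa=\min\{1,\sigma,\epsilon,\delta\}/30,\qquad\mu=\kappa/6.$$
Call a set $B$ good if the oscillation of $V$ on $B$ is at most $\mu$, and $y^{-1}(B)$ lies in a compact arc $I\ne J$ on which the oscillation of $y'$ is at most $\mu$. Identifying $I$ with an interval, we have for $s_0,s,s'\in I$,
$$y(s')-y(s)=(s'-s)(y'(s_0)+e),\qquad\|e\|\le\mu.\tag{4.1}$$
Let $R$ be a corresponding radius function. Set
$$h=R/(8M),\qquad g=d(\cdot,\Gamma)/(\kappa h).$$
For $s\in J$, consider the descent field
$$W_su=\frac{y(s+h(u))-u}{h(u)}\quad\text{on}\quad O_s=\{u:\ \|u-y(s)\|<4\kappa h(u)\}.$$
Let $W$ be obtained by gluing these fields with $V$ on $\{g>3\}$.

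If $u\in O_s$, then $y([s,s+h(u)])$ lies in $B(u,Mh(u))\subset B(u,R(u))$. By (4.1), $\|W_su-y'(s)\|\le4\kappa+\mu$. It follows that
$$\|W-V\|_\infty\le\epsilon+4\kappa+2\mu\le2\epsilon.$$

Now let $g(u)\le2$ and $\|w-Wu\|\le\mu$. Write $h=h(u)$, let $y(s_0)$ be a point of $\Gamma$ nearest to $u$, and put $v=y'(s_0)$. Such a point exists because $\Gamma\cap B(u,R(u))$ is compact. If $u\in O_s$, then (4.1) gives $(\sigma-\mu)|s-s_0|\le6\kappa h$, so $|s-s_0|\le h$. Using (4.1) again and taking convex combinations, we obtain
$$\|w-v\|\le5\kappa,\qquad w=\frac{y(s_0)-u}{h}+\alpha v+e,\quad0\le\alpha\le2,\quad\|e\|\le3\mu.\tag{4.2}$$
The first relation proves (i) and shows that $\|w\|\le M$. The second gives
$$d(u+tw,\Gamma)\le\|u+tw-y(s_0+\alpha t)\|\le(1-t/h)\,d(u,\Gamma)+3\mu t+o(t).$$
The function $h(\cdot)$ has Lipschitz constant at most $1/(8M)$. Therefore, if $g(u)\ge1$,
$$\kappa h\,D^+g(u;w)\le-\tfrac78\,d(u,\Gamma)/h+3\mu\le-\tfrac78\kappa+\tfrac12\kappa<0.$$
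Thus $g$ is a trap with margin $\mu$.

To prove (ii), let (3.3) hold for $t\ge t_0$. Define $h_k=h(\xi(t_k))$ and $t_{k+1}=t_k+h_k$. Then $t_k\to\infty$, since $h\circ\xi$ is positive and continuous. Let $y(s_k)$ be a point of $\Gamma$ nearest to $\xi(t_k)$.

For $t\in[t_k,t_{k+1}]$, we have $\|\xi(t)-\xi(t_k)\|\le Mh_k$ and $|h(\xi(t))-h_k|\le h_k/8$. So the points of $\Gamma$ nearest to $\xi(t)$ lie in the good ball $B(\xi(t_k),2Mh_k)$. By (4.2), $\|\xi'(t)-y'(s_k)\|\le6\kappa$. Hence
$$\|y(s_{k+1})-y(s_k)-h_ky'(s_k)\|\le11\kappa h_k.$$
Applying a norming functional of $y'(s_k)$ and using (4.1), we get $s_{k+1}-s_k\ge h_k/2$. Thus $s_k\to\infty$.

On the other hand, $\|\xi(t)-y(s_k)\|\le2Mh_k\le R(\xi(t))/2$ for $t\in[t_k,t_{k+1}]$. If $\xi$ had a cluster point $u$, the good ball $B(u,R(u))$ would contain $y(s_k)$ for infinitely many $k$. This is impossible. ∎

## 5. The case where (K) fails

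We first construct escaping curves in a noncompact set of minimizers.

**Lemma 5.1.** *Suppose that $S$ is not compact. Let $V\in\mathcal A$, $p\in S$ and $\epsilon\in(0,1)$. Then $V$ has a simple $3\epsilon$-curve $y:[0,\infty)\to S$ with $y(0)=p$.*

*Proof.* The set $S$ is closed, bounded and not compact. Hence there is $a>0$ such that, for each finite-dimensional subspace $F$, some $u\in S$ satisfies $d(u,F)\ge a$.

Put $M=1+\sup_{u\in S}\|Vu\|$ and $\delta=\epsilon/(1+\operatorname{diam}S)$. Let $R$ be a radius function for the sets on which the oscillation of $V$ is at most $\epsilon$, and let $h=R/(8M)$.

Set $z_0=p$. Given $z_0,\dots,z_k\in S$, let
$$E_k=\operatorname{span}\{z_0,\dots,z_k\},\qquad h_k=h(z_k),\qquad z_k^+=\Phi_{h_k}(z_k).$$
Choose $u_k\in S$ with $d(u_k,E_k+\mathbb Rz_k^+)\ge a$, and define
$$z_{k+1}=z_k^++\delta h_k(u_k-z_k^+)\in S,\qquad v_k=(z_{k+1}-z_k)/h_k.$$
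With $b=\delta a$, we have
$$\|v_k\|\le M,\quad\|v_k-Vz_k\|\le2\epsilon,\quad d(v_k,E_k)\ge b,\quad h_{k+1}\le\tfrac98h_k.$$
In particular, the $v_k$ are linearly independent. If $v=(1-\alpha)v_{k-1}+\alpha v_k$ with $0\le\alpha\le1$, then
$$d(v,E_{k-1})\ge\max\{\alpha b,\ (1-\alpha)b-\alpha M\}\ge\sigma:=b^2/(2b+M).\tag{5.1}$$

Let $T_k=\sum_{j<k}h_j$ and $T_\infty=\lim T_k$. Consider the polygonal path which passes through $z_k$ at time $T_k$. We round its corners as follows. For $k\ge1$, put $\ell_k=\min\{h_{k-1},h_k\}/4$, and let the velocity change affinely from $v_{k-1}$ to $v_k$ on $[T_k-\ell_k,T_k+\ell_k]$. The new arc lies in the triangle with vertices $z_k-\ell_kv_{k-1}$, $z_k$ and $z_k+\ell_kv_k$. We obtain a $C^1$ curve $y:[0,T_\infty)\to S$. It is injective, since its increments are nontrivial nonnegative combinations of the $v_k$.

Let $T_{k-1}+h_{k-1}/2\le s\le T_k+h_k/2$. Both $y'(s)$ and $(y(s)-z_{k-1})/(s-T_{k-1})$ belong to $[v_{k-1},v_k]$. Both $y(s)$ and $z_k$ belong to $B(z_{k-1},R(z_{k-1})/4)$. Therefore
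$$\|y'(s)\|\ge\sigma,\qquad\|y'(s)-Vy(s)\|\le3\epsilon,$$
and the same bounds hold on $[0,h_0/2]$. By (5.1), we also have
$$d(y(s),E_{k-1})\ge\sigma h_{k-1}/2\ge\sigma h(y(s))/4.\tag{5.2}$$

Suppose that $y(s_j)\to u$ with $s_j\to T_\infty$. Then $u$ lies in the closure of $\bigcup E_k$. Along $s_j$, the left-hand side of (5.2) tends to $0$, while the right-hand side tends to $\sigma h(u)/4>0$. So there is no such $u$. Since $y$ is Lipschitz, this also shows that $T_\infty=\infty$. ∎

Let $\mathcal G$ be the interior of the set of pairs in $X\times\bar{\mathcal A}$ none of whose trajectories has a cluster point in $S$.

When $S$ is compact, the escape has to take place outside $S$. We shall aim at the terms of a minimizing sequence, switching to a lower term before the current direction ceases to be a descent direction.

**Lemma 5.2.** *Suppose that $S$ is compact and that (K) fails. Write $d(u)=d(u,S)$. Let $(z,V)\in X\times\mathcal A$ and $h,r_0>0$ be such that*
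$$Qu:=u+hVu\in S\quad\text{whenever }d(u)\le r_0.\tag{5.3}$$
*If the trajectory $x$ of $(z,V)$ meets $\{d<r_0\}$, then $(z,V)\in\bar{\mathcal G}$.*

*Proof.* The space $X$ is infinite-dimensional. So the $\sigma$-compact subspace $Y=\bigcup_nn(S-S)$ has empty interior. Since the maps $\Phi_T$ are continuous and open, after an arbitrarily small change of $z$ we may assume that, for some $T$,
$$z_0:=x(T)\notin Y,\qquad0<r:=d(z_0)<r_0.$$
By (5.3) and the convexity of $d$, we have $D^+d(u;Vu)\le-d(u)/h$ on $\{d\le r_0\}$. Hence $d(x(t))\ge r$ for $t\le T$.

We shall find $U\in\mathcal A$, arbitrarily close to $V$, such that $U=V$ on $\{d\ge r\}$ and $(z_0,U)\in\mathcal G$. The trajectory of $(z,U)$ then passes through $z_0$, and stability gives $(z,U)\in\mathcal G$.

Put $\eta=1/100$. Since $z_0\notin Y$, the separation theorem gives $\phi_0\in X^*$ with
$$\phi_0(z_0)=10,\qquad|\phi_0|\le\eta/8\ \text{ on }S.$$
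Let $D$ be the diameter of $\{f\le1\}$. Let $\theta\in(0,1)$ be arbitrarily small, with $\theta D\le r/8$. For $p$ with $f(p)\le1$, define
$$V^pu=[(1-\theta)Qu+\theta p-u]/h,\qquad d(u)<r.$$
Then $\|V^pu-Vu\|\le\theta D/h$. By (3.1), $V^p$ satisfies (1.1) wherever $f(u)\ge f(p)$. The field $U$ will be glued from $V$ and fields of this form.

For any such $U$, take a trajectory $\tilde x$ of a pair sufficiently near $(z_0,U)$, and put $\xi(t)=\tilde x(ht)$. As long as $d(\xi)\le r_0$, we have $\xi'=Q\xi-\xi+e$ with $\|e\|\le r/4$. Also, $d(\xi(0))<\min\{r_0,5r/4\}$. It follows that $d(\xi(t))<r_0$ and $d(\xi(t))\le r/4+re^{-t}$ for all $t$. In particular,
$$d(\xi(t))\le r/2,\qquad t\ge2.\tag{5.4}$$

*Case 1: some minimizing sequence $(p_n)$ has no weakly convergent subsequence.*

By the Eberlein–Šmulian theorem, this sequence has a weak\* cluster point $p^{**}\in X^{**}\setminus X$. The closed absolutely convex hull of $S\cup\{z_0\}$ is norm compact, so it is weak\* closed in $X^{**}$. No multiple of it contains $p^{**}$. Thus there is $\phi_1\in X^*$ with $|\phi_1|\le\eta/8$ on $S\cup\{z_0\}$ and with $p^{**}(\phi_1)$ as large as we please. Putting $\phi=\phi_0+\phi_1$ and passing to a subsequence, we obtain
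$$\phi(z_0)>9,\qquad|\phi|\le\eta/4\ \text{ on }S,\qquad\phi(\theta p_n)\ge1,\qquad f(p_n)\le1.$$

Let $U$ be glued from the fields $V^{p_n}$ on $\{d<r,\ f>f(p_n)\}$ and from $V$ on $\{d>r/2\}\cup\{\phi<10\eta\}$. These sets cover $X$, because $f>0$ on $\{\phi\ge10\eta\}$.

For pairs near $(z_0,U)$, the function $a=\phi\circ\xi$ satisfies $a(0)\ge9$ and $a'\ge-a-\eta$. Hence $a(2)\ge1/2$. By (5.4), we have $a'\ge1-a-\eta$ whenever $t\ge2$ and $a\ge10\eta$. Therefore $a(t)\ge1/2$ for all $t\ge2$, and $\xi$ has no cluster point in $S$.

*Case 2: every minimizing sequence has a weakly convergent subsequence.*

The weak limits belong to $S$. Thus $f$ has a positive infimum on each closed half-space disjoint from $S$.

Since (K) fails, there are $b>0$ and a minimizing sequence $(q_n)$ which converges weakly to some $q\in S$ and satisfies $\|q_n-q\|\ge3b$. If $F$ is a finite-dimensional subspace containing $q$, then $d(q_n,F)\ge b$ for all large $n$. Otherwise there would be $w\in F$ with $\limsup\|q_n-w\|\le b$ along a subsequence. Then $\|q-w\|\le b$, contradicting $\|q_n-q\|\ge3b$.

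Fix a finite-dimensional subspace $F$ containing $q$, $z_0$ and a $(\theta b\eta/4)$-net of $S$. For $k=1,2,\dots$, choose successively a term $p_k$ of $(q_n)$ and a functional $\phi_k\in X^*$ such that
$$f(p_k)\le1,\qquad f(p_k)\le f\ \text{ on }\{\phi_{k-1}\ge9\eta\},\tag{5.5}$$
$$|\phi_j(\theta p_k)|\le\eta/2,\qquad0\le j<k,\tag{5.6}$$
$$\phi_k(\theta p_k)=1,\quad\|\phi_k\|\le(\theta b)^{-1},\quad\phi_k=0\ \text{ on }F\cup\{p_1,\dots,p_{k-1}\}.\tag{5.7}$$
Here (5.7) implies that $|\phi_k|\le\eta/4$ on $S$. So at each step every sufficiently late term satisfies (5.5) and (5.6), and the Hahn–Banach theorem provides $\phi_k$.

The function $\psi=\sup_{k\ge0}\phi_k$ is Lipschitz. Let $U$ be glued from $V$ on $\{d>r/2\}\cup\{\psi<10\eta\}$ and from the fields $V^{p_{k+1}}$, $k\ge0$, on
$$O_k=\{d<r,\ \ \phi_k>9\eta,\ \ \phi_j<10\eta\ \text{ for all }j<k\}.$$
These open sets cover $X$, and the fields are descent fields by (5.5).

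Put $a_k=\phi_k\circ\xi$. Let $\pi_k(t)\ge0$ be the weight of $V^{p_{k+1}}$ at $\xi(t)$, and let $\pi_{-1}=0$. Since the $\phi_k$ are uniformly bounded, (5.6) and (5.7) give a single neighborhood of $(z_0,U)$ on which
$$|a_k'+a_k-\pi_{k-1}|\le\eta,\qquad a_k(0)\ge-\eta\quad\text{for all }k\ge0,\tag{5.8}$$
and $a_0(0)\ge9$. In particular, $a_k\ge-\eta$ at all times.

We claim that there are times $2=t_0<t_1<\cdots$ such that
$$a_k(t_k)\ge1/2,\qquad a_j(t_k)\le9\eta\quad\text{for }j<k.\tag{5.9}$$
For $k=0$, this follows from (5.8). Assume (5.9) for some $k$. Taking $j=0,\dots,k-1$ in turn, we see from (5.8) that $a_j\le9\eta$, and hence $\pi_j=0$, on $[t_k,\infty)$. Thus $|a_k'+a_k|\le\eta$ there. So $a_k$ decreases to $10\eta$ at some time $t'$, and then to $9\eta$ at some time $t_{k+1}$, where
$$e^{-(t'-t_k)}\le11/51,\qquad e^{-(t_{k+1}-t')}\ge8/9.$$
By (5.4), $O_k$ is the only set of the cover which contains $\xi(t)$ for $t\in[t_k,t']$. Hence $\pi_k=1$ on this interval, and (5.8) yields
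$$a_{k+1}(t')+\eta\ge\tfrac{40}{51},\qquad a_{k+1}(t_{k+1})+\eta\ge\tfrac89\cdot\tfrac{40}{51}>\tfrac12+\eta.$$
This proves the claim.

The construction also shows that $t_{k+1}-t_k\ge1$ and that $a_k\ge9\eta$ on $[t_k,t_{k+1}]$. Therefore $\psi(\xi(t))\ge9\eta$ for all $t\ge2$. Since $\psi\le\eta/4$ on $S$, the curve $\xi$ has no cluster point in $S$. ∎

**Lemma 5.3.** *Suppose that (K) fails. Then every stable pair whose trajectory has a cluster point in $S$ belongs to the nowhere dense set $\bar{\mathcal G}\setminus\mathcal G$.*

*Proof.* Let $(z,V)$ be such a pair, with cluster point $p\in S$. Clearly, $(z,V)\notin\mathcal G$. Take $V_0\in\mathcal A$ close to $V$ and a small $\epsilon>0$. We construct $W\in\mathcal A$ with $\|W-V_0\|_\infty\le6\epsilon$, and a trap $g$ for $W$ with $g(p)=0$.

If $S$ is not compact, we obtain them from Lemmata 5.1 and 4.1.

If $S$ is compact, let $\Phi$ be the semiflow of $V_0$. Choose $h>0$ so small that, for all $c\in S$,
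$$\|(\Phi_h(c)-c)/h-V_0c\|\le\epsilon,\qquad\|V_0u-V_0c\|\le\epsilon\ \text{ on }B(c,4\epsilon h).$$
Put $g=d(\cdot,S)/(\epsilon h)$. Glue the fields $u\mapsto(\Phi_h(c)-u)/h$ on $\{\|u-c\|<4\epsilon h\}$, $c\in S$, with $V_0$ on $\{g>3\}$. The resulting field satisfies $\|W-V_0\|_\infty\le6\epsilon$, and $u+hWu\in S$ on $\{g\le3\}$. By the convexity of $d(\cdot,S)$, the function $g$ is a trap with margin $\epsilon/2$.

In both cases, stability lets us choose $V_1\in\mathcal A$, arbitrarily close to $V$, such that the trajectory of $(z,V_1)$ meets $\{g<2\}$. Lemma 3.3, applied to $V_1$ and $W$, gives a field $W_1$ which is close to $V$. If $S$ is not compact, then $(z,W_1)\in\mathcal G$ by Lemma 4.1(ii). If $S$ is compact, then $(z,W_1)\in\bar{\mathcal G}$ by Lemma 5.2 with $r_0=a\epsilon h$. Hence $(z,V)\in\bar{\mathcal G}$. ∎

## 6. The case where (K) holds

Throughout this section we assume (K). Then $S$ is compact. Every trajectory $x$ of a field in $\mathcal V$ has relatively compact range, and $\omega(x)$ is a nonempty compact connected subset of $S$.

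**Lemma 6.1.** *Let $\dim S\le1$. There are open sets $\mathcal Z_j\subset\bar{\mathcal A}$, with $\mathcal Z_j\cap\mathcal A$ strongly dense in $\mathcal A$, such that every trajectory of every $V\in\mathcal V\cap\bigcap_j\mathcal Z_j$ converges to a point of $S$.*

*Proof.* Only the case $\dim S=1$ needs an argument. Let $\{c_j\}$ be dense in $S\setminus\{0\}$, and put $\mathcal Z_j=\{V:Vc_j\ne0\}$. For $V\in\mathcal A$, this set contains $V_\gamma$ for all but at most one $\gamma$. Also, $V(S)\subset\operatorname{span}S$ for $V\in\mathcal A$, by the invariance of $S$. The same inclusion therefore holds for $V\in\bar{\mathcal A}$.

Let $x$ be a trajectory as in the statement, and suppose that $\omega(x)$ is not a point. Then it is a segment with some $c_j$ in its relative interior. Choose $\phi\in X^*$ which does not vanish identically on $\operatorname{span}S$. The function $\phi\circ x$ takes the value $\phi(c_j)$ at arbitrarily large times with a nonnegative derivative, and also at arbitrarily large times with a nonpositive derivative. Along these times, $x(t)\to c_j$. Hence $\phi(Vc_j)=0$, and so $Vc_j=0$, a contradiction. ∎

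**Lemma 6.2.** *Let $\dim S\ge2$, and let $x$ be a trajectory of $V\in\mathcal A\cap\mathcal V$. Suppose that $V$ has no zero in $\omega(x)$. Let $\epsilon>0$ and $n\in\mathbb N$, and let $N$ be the $\epsilon$-neighborhood of $\omega(x)$. Then $V$ has a simple closed $\epsilon$-curve in $N$ which meets $\omega(x)$. If $\dim S\ge3$, it can be chosen homotopic in $N$ to the $n$-fold traversal of a closed curve.*

*Proof.* The field $V$ is Lipschitz on $S$, and $\omega(x)$ is invariant. If $\dim S=2$, extend $V|_S$ to a Lipschitz field on the plane $\operatorname{span}S$. By the Poincaré–Bendixson theorem, $\omega(x)$ contains a periodic orbit, which is the required curve.

Let $\dim S\ge3$. By compactness, there are a trajectory $w$ in $\omega(x)$ and $P>2$ with $\|w(P)-w(0)\|$ as small as we please. By Gronwall's inequality, $w(\cdot+P)-w$ is then small in $C^1([0,1];X)$. Fix a smooth function $\beta$ with values in $[0,1]$ which vanishes near $0$ and equals $1$ on $[1,\infty)$. The formula
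$$y_0(t)=(1-\beta(t))w(t+P)+\beta(t)w(t),\qquad0\le t\le P,$$
defines a closed $(\epsilon/2)$-curve in the $(\epsilon/2)$-neighborhood of $\omega(x)$, with $y_0(0)\in\omega(x)$. We regard it as a curve on $\mathbb R/nP\mathbb Z$ and remove its multiple points by general position.

There is $\ell>0$ such that every curve sufficiently $C^1$-close to $y_0$ is injective on arcs of length $\ell$. Choose smooth functions $b_1,\dots,b_m\ge0$ on $\mathbb R/nP\mathbb Z$, each supported in an arc of length $\ell$, whose only common zero is $0$. Let $\Delta\subset S$ be a three-dimensional simplex. Fix a small $\theta>0$ and put
$$y_p=y_0+\theta\sum_{i=1}^mb_i\,(p_i-y_0),\qquad p\in\Delta^m.$$
Each $y_p$ has all the required properties, except possibly injectivity.

Suppose that $y_p(s)=y_p(t)$, where $s\ne t$ and, say, $s\ne0$. The distance between $s$ and $t$ exceeds $\ell$, so $b_i(s)>0=b_i(t)$ for some $i$. When the $p_j$ with $j\ne i$ are fixed, the equation expresses $p_i$ as a $C^1$ function of $(s,t)$ on $\{b_i(s)>0\}$. The range of this function has zero three-dimensional Hausdorff measure. By Fubini's theorem, $y_p$ is injective for almost every $p\in\Delta^m$. ∎

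Call an open set $\mathcal U\subset X\times\bar{\mathcal A}$ *cyclic* if there are an open set $G\subset X$, a $C^1$ mapping $\tau:G\to\mathbb R/\mathbb Z$ and $c>0$ with the following properties.

(P1) For each trajectory $x$ of each $(z,V)\in\mathcal U$, we have $\omega(x)\subset G$ and $D\tau(u)Vu\ge c$ on $\omega(x)$.

(P2) If $\dim S=2$, then $\tau$ has degree $0$ or $\pm1$ on each simple closed curve in $G\cap S$.

**Lemma 6.3.** *If $\dim S\ge2$, then the union of the cyclic sets is dense in $X\times\bar{\mathcal A}$.*

*Proof.* Let $V\in\mathcal A\cap\mathcal V$, let $x$ be the trajectory of $(z,V)$, and let $\epsilon>0$. We first find $V_1\in\mathcal A$ with $\|V_1-V\|_\infty\le5\epsilon$, and a simple closed $5\epsilon$-curve $y$ of $V_1$ which meets the limit set of the trajectory of $(z,V_1)$.

If $V$ has no zero in $\omega(x)$, take $V_1=V$ and use Lemma 6.2. Otherwise let $q\in\omega(x)$ be a zero, and choose $r>0$ with $\|Vu\|\le\epsilon$ on $B(q,5r)$. Let $y$ be an ellipse in $S\cap B(q,r)$, traversed with speed at most $\epsilon$. Put $g(u)=\|u-y(0)\|/r$. Glue the field $u\mapsto\epsilon(y(0)-u)/r$ on $\{g<4\}$ with $V$ on $\{g>3\}$. Then $g$ is a trap for the resulting field, and $g(q)\le1$. Lemma 3.3 gives $V_1$ such that the trajectory of $(z,V_1)$ converges to $y(0)$. Both bounds involving $5\epsilon$ hold, since $\|V_1u\|\le4\epsilon$ on $\{g<4\}$ and $V_1=V$ elsewhere.

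Let $P$ be the period of $y$ and $\Gamma$ its range. The unit secants and unit tangents of $y$ form a compact set. Hence there is a bounded linear map $L:X\to\mathbb R^m$ which vanishes on none of them, and $L\circ y$ is a $C^1$ embedding. Extend the map $Ly(s)\mapsto s/P$ to a $C^1$ map $\tau_0:A\to\mathbb R/\mathbb Z$ on an open neighborhood $A$ of $L\Gamma$. Put $G=L^{-1}(A)$ and $\tau=\tau_0\circ L$.

If $\dim S=2$, we take $L$ to be a projection onto $\operatorname{span}S$, and $A$ to be an annulus with core $\Gamma$ (Schoenflies' theorem). A simple closed curve in an annulus winds around it at most once, so (P2) holds.

Now apply Lemma 4.1 to $V_1$ and $y$, and then Lemma 3.3. We obtain a field $W_1$ with $\|W_1-V_1\|_\infty\le10\epsilon$, and a neighborhood of $(z,W_1)$ all of whose trajectories satisfy Lemma 4.1(i). Since $D\tau(y(s))y'(s)=1/P$, property (P1) holds on this neighborhood with $c=1/(2P)$, provided that $\delta$ is small. ∎

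**Lemma 6.4.** *Let $\dim S\ge2$ and let $\mathcal U$ be cyclic. On a residual subset of $\mathcal U$, the relevant assertion (b) or (c) of Theorem 2.1 holds, and the time averages converge to a point of $S$.*

*Proof.* Let $G$, $\tau$ and $c$ be associated with $\mathcal U$. For $n\in\mathbb N$, let $\mathcal O_n$ be the interior of the set of pairs in $\mathcal U$ all of whose trajectories $x$ have the following property:

(P3) There is a continuous lift $\omega(x)\to\mathbb R/m\mathbb Z$ of $\tau|_{\omega(x)}$ whose fibers have diameter at most $1/n$. Here $m=1$ if $\dim S=2$, and $m$ is a positive multiple of $n$ if $\dim S\ge3$.

*Step 1: $\mathcal O_n$ is dense in $\mathcal U$.* Let $(z,V)\in\mathcal U$ with $V\in\mathcal A\cap\mathcal V$. By (P1), Lemma 6.2 applies. For small $\epsilon$, the curve $y$ which it provides lies in $G$ and satisfies $(\tau\circ y)'>0$. Thus $\tau\circ y$ is a covering of some degree $m\ge1$. By (P2) or by the homotopy in Lemma 6.2, $m$ is as required in (P3).

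On the range $\Gamma$ of $y$, the map $\tau$ lifts to a homeomorphism onto $\mathbb R/m\mathbb Z$. This lift extends to a lift of $\tau$ near $\Gamma$. Indeed, take any continuous extension to a neighborhood, and add the small continuous real function by which it differs from $\tau$ modulo $1$. By compactness, the fibers of the extended lift have diameter at most $1/n$ on a sufficiently small closed neighborhood of $\Gamma$. Lemmata 4.1 and 3.3 now give $W_1$ with $\|W_1-V\|_\infty\le2\epsilon$ and $(z,W_1)\in\mathcal O_n$.

*Step 2: the limit set.* Let $(z,V)\in\mathcal R\cap\bigcap_n\mathcal O_n$, with trajectory $x$. Write $\omega=\omega(x)$ and fix $q\in\omega$. Subtracting constants, we may assume that $\tau$ and the lifts in (P3) vanish at $q$.

If $\dim S=2$, put $H=\mathbb R/\mathbb Z$ and $\Theta=\tau|_\omega$.

If $\dim S\ge3$, then (P3) yields, for each $k$, a continuous lift $\tau_k:\omega\to\mathbb R/k\mathbb Z$ with $\tau_k(q)=0$. It is unique because $\omega$ is connected. These lifts are therefore compatible, and they define a continuous map $\Theta=(\tau_k):\omega\to H:=\Sigma$.

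In both cases, $\Theta$ is injective by (P3). Let $\iota:\mathbb R\to H$ be the natural homomorphism, and put $\rho(u)=D\tau(u)Vu\ge c$ for $u\in\omega$.

By the Arzelà–Ascoli theorem, every sequence $x(t_j+\cdot)$ with $t_j\to\infty$ has a subsequence which converges locally uniformly to a solution $\mathbb R\to\omega$ of $w'=Vw$. In particular, such a solution passes through each point of $\omega$. Every solution $w$ with values in $\omega$ satisfies
$$\Theta(w(t))=\Theta(w(0))+\iota(\lambda(t)),\qquad\lambda(t)=\int_0^t\rho(w(s))\,ds.\tag{6.1}$$
Hence the compact set $\Theta(\omega)$ is dense in $H$, and $\Theta$ is a homeomorphism onto $H$.

The function $\lambda$ solves a scalar autonomous equation with a positive continuous right-hand side, so it is determined by $w(0)$. Thus $V$ generates a flow on $\omega$. By (6.1), it is a time change of the translation flow on $H$. This proves (b) and (c).

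*Step 3: the averages.* Define continuous functions on $H$ by $F_0=1/(\rho\circ\Theta^{-1})$ and $F=F_0\,\Theta^{-1}$. With $\vartheta=\Theta(w(0))$, a change of variables gives
$$\frac1T\int_0^Tw(t)\,dt=\frac{\int_0^{\lambda(T)}F(\vartheta+\iota(s))\,ds}{\int_0^{\lambda(T)}F_0(\vartheta+\iota(s))\,ds},\qquad\lambda(T)\ge cT.$$
By Weyl's theorem, the averages of a continuous function along a dense one-parameter subgroup of a compact abelian group converge uniformly to its Haar integral. This extends to $X$-valued functions by uniform approximation with finite-rank ones. Hence the averages of $w$ converge, uniformly in $w$, to the point $b=\int_HF\big/\int_HF_0\in S$.

Let $\epsilon>0$. By the compactness of the translates of $x$, there is $T>0$ such that
$$\Big\|\frac1T\int_t^{t+T}x(s)\,ds-b\Big\|\le\epsilon\quad\text{for all large }t.$$
Since $x$ is bounded, it follows that $t^{-1}\int_0^tx(s)\,ds\to b$. ∎

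## 7. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* The space $X\times\bar{\mathcal A}$ is completely metrizable. It therefore suffices to verify the assertions on a residual set. By Lemmata 3.1 and 3.2, each pair in the residual set $\mathcal R$ has a unique trajectory $x$, and $f(x(t))\to0$. In particular, $\omega(x)\subset S$.

If (K) fails, then Lemma 5.3 gives (d) on $\mathcal R\setminus(\bar{\mathcal G}\setminus\mathcal G)$.

If (K) holds and $\dim S\le1$, then Lemma 6.1 gives (a), and hence also the convergence of the averages.

Let (K) hold and $\dim S\ge2$. Choose a maximal family of pairwise disjoint nonempty cyclic sets. Open subsets of cyclic sets are cyclic, so by Lemma 6.3 the union of this family is dense. By Lemma 6.4, the required assertions hold on a residual subset of each member. Since the members are open and disjoint, the union of these subsets is residual. ∎

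*Proof of Theorem 2.2.* Assertion (i) implies (ii) by Lemmata 3.1 and 6.1, with
$$\mathcal F_0=\mathcal A\cap\bigcap_n\mathcal V_n\cap\bigcap_j\mathcal Z_j.$$
Assertion (ii) implies (iii), because $\mathcal F_0$ is strongly dense by Baire's theorem.

Suppose that (i) fails, and let $\mathcal C$ be the set of pairs in (iii). If (K) fails, then $\mathcal C\subset\bar{\mathcal G}\setminus\mathcal G$ by Lemmata 3.2 and 5.3. Suppose that (K) holds and $\dim S\ge2$. The limit of a convergent trajectory is a zero of the field, so by (P1) the set $\mathcal C$ meets no cyclic set. By Lemma 6.3, it misses an open dense set.

In both cases, $\mathcal C$ is nowhere dense in $X\times\bar{\mathcal A}$. It is therefore nowhere dense in the dense subspace $X\times\mathcal A$, and (iii) fails. ∎
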